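# Composing Delayed-Impact Fairness Guarantees from Stale Outcomes and Fresh Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier's delayed impact is observed long after its predictions are made. In the meantime, other institutions update their own classifiers, so a fairness certificate describes a world that no longer exists. We prove a composition theorem for such certificates. We assume that impacts are bounded, that classifiers are stochastic with full support, and that the world changes only through the classifiers. Suppose each institution releases an update only if its gain for a group, measured on an old log, covers the update's divergence summed over the inputs received since that log began. Then the group's expected well-being never falls below its initial level. This holds for any number of institutions, any number of decisions per person, arbitrary unknown interactions, and unbounded, uncoordinated delays. For independently sampled individuals, we give an algorithm that enforces the rule with high confidence.

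We also prove two converses. First, the distribution of an institution's logged observations cannot by itself justify a change: with logs only two cohorts old, updates certified by any prescribed margin can drive well-being from nearly one to nearly zero. Second, for small updates the required margin must grow linearly with the age of the log. Our rate of growth is optimal within a factor of four, and this factor tends to one as the margin on fresh logs increases.

## 1 Introduction

Liu et al. (2018) showed that a classifier can satisfy a static fairness criterion and still harm the group it is meant to protect. Weber et al. (2022) responded with ELF, an algorithm that uses historical data to certify a classifier's *delayed impact* (DI) without a model of how that impact arises. Their guarantee concerns a single classifier, and it requires that nothing else change between data collection and deployment. They note that this requirement is hard to defend when the data take years to mature.

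One source of change cannot be avoided. Long-term well-being is produced jointly by lenders, employers, schools, and agencies. If they all adopt a method like ELF, each one's updates invalidate the others' data. We therefore ask: *is there a test that each institution can run alone, on its own delayed data, such that the combined effect of all certified updates is fair?*

Such a test exists, and it relies on a feature specific to delayed impact. Outcomes arrive late, but inputs arrive at once. An institution cannot see how its recent applicants will fare, but it can see who they are and how differently a proposed model would treat them.

**Lending and training example.** A bank and a job-training program each accept 10% of a group at random. Suppose a person prospers exactly when one of them accepts and the other does not, so that 18% prosper. Either institution can correctly certify that accepting 99% would raise this figure to about 89%. If both act, it falls to about 2%. One might hope to repair this with small steps and wide safety margins. We show that no fixed margin is enough once the logs are even slightly stale.

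**Contributions.** Under Assumptions 1–3 below, we prove the following.

1. **Composition** (Theorem 1). The total change in a group's well-being is at least the sum, over all updates, of the logged gain minus a locally measurable charge. If the institution's inputs have not changed, the charge is the age of the log times the divergence of the update. The bound does not depend on the number of institutions or on the number of decisions in a life.
2. **Enforcement** (Theorems 2 and 3). With independent samples and bounded steps, a simple test gives a high-confidence guarantee for all dates at once. For finite model classes, probabilities bounded below, and one decision per institution per person, it also makes quantified progress.
3. **Necessity** (Theorems 4 and 5). No nontrivial criterion based only on the law of the logged observations composes. For small updates, the linear dependence on age is also unavoidable.

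**Limitations and future work.** The guarantee compares every date with the initial one, and it does not say that well-being is monotone. It requires all institutions to follow the rule. Other changes, including updates by institutions that do not comply, are covered only by the weaker Theorem 6. We determine the best constant in the charge only asymptotically, and we report no experiments.

## 2 Problem statement

There are $m$ institutions. Institution $i$ uses a *model* $\pi_i$, where $\pi_i(x,y)$ is the probability of predicting $y$ on input $x$. A person's *life* is a sequence
$$\omega=(S_0,\hat Y_1,S_1,\dots,\hat Y_H,S_H).$$
Each $S_h$ is drawn by nature, may depend on the entire past, and need not be observed. The past before $\hat Y_h$ determines which institution $\iota_h$ is consulted and which input $X_h$ it receives. Shorter lives are padded with consultations of a dummy institution. The delayed impact $I$ is a function of the whole life. We take all sets to be finite to avoid questions of measurability, and no bound depends on their sizes.

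**Assumption 1 (Local predictions).** Given the past, $\hat Y_h$ has distribution $\pi_{\iota_h}(X_h,\cdot)$.

People arrive in cohorts $t=0,1,2,\dots$, and each institution serves each cohort with one model. Let $P_t$ be the law of a life in cohort $t$. There are $k$ possibly overlapping groups, with indicators $c_1,\dots,c_k$ and probabilities $p_1,\dots,p_k>0$.

**Assumption 2 (Fixed nature, bounded impact).** Nature's conditional distributions do not depend on the cohort or on the models. Group membership is a function of $S_0$, and $I\in[0,1]$.

**Assumption 3 (Support).** Every model gives every label positive probability.

Under these assumptions,
$$P_t(\omega)=\nu(\omega)\prod_{h}\pi^{(t)}_{\iota_h}(X_h,\hat Y_h),\tag{1}$$
where $\nu$ collects nature's factors and $\pi^{(t)}_i$ is the model serving cohort $t$. No institution faces a stationary problem. The others can change who applies to it, what inputs they present, and what its predictions do to them. We write $J_j(t)=\mathbf E_{P_t}[I\mid c_j=1]$ for the well-being of group $j$.

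Models change through *updates*. An update $u$ consists of an institution $i_u$, an old model $\beta_u$, a new model $\pi_u$, and dates $0\le s_u\le e_u$. The old model serves cohorts $s_u,\dots,e_u$, and the new one takes over at cohort $e_u+1$. The intervals $[s_u,e_u]$ of one institution are disjoint. Those of different institutions may overlap arbitrarily.

Cohort $s_u$ is the update's *log*, and $\tau_u=e_u-s_u+1$ is its *age*. The institution observes inputs, predictions, and group memberships for its own applicants in cohorts $s_u,\dots,e_u$. It needs to observe impacts only for cohort $s_u$.

### 2.1 Algorithmic properties of interest

We seek a local algorithm with two properties. The first extends the Seldonian requirement of Thomas et al. (2019) to the whole system. When every institution runs the algorithm, we want
$$\Pr\big(J_j(T)\ge J_j(0)\text{ for all }T\big)\ge1-\delta\qquad\text{for each group }j.\tag{2}$$
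An institution may return "No Solution Found" (NSF) and keep its model. Always doing so satisfies (2), so the second property is *progress*: with enough data, an institution that could help every group should release an update.

## 3 Methods for composing delayed impact

We first define two quantities that an institution can estimate alone. We then show that they control the whole system, and we turn that bound into an algorithm. Fix a group, drop the index $j$, and let $\mathbf E_t$ denote expectation under $P_t$ conditional on membership in the group.

### 3.1 Deriving estimates of gain and divergence

For an update from $\beta$ to $\pi$ by institution $i$, define
$$Z_u=\sum_{h:\,\iota_h=i}\left(\frac{\pi(X_h,\hat Y_h)}{\beta(X_h,\hat Y_h)}-1\right),\qquad V_u=\sum_{h:\,\iota_h=i}d(X_h),$$
where
$$d(x)=\sum_y\frac{(\pi(x,y)-\beta(x,y))^2}{2\min\{\pi(x,y),\beta(x,y)\}}.$$
The function $d$ bounds the Kullback–Leibler (KL) divergence between the two models at $x$, and agrees with it to second order. Both $Z_u$ and $V_u$ vanish for people who never consult the institution. For $s_u\le t\le e_u$, the *gain* and *divergence* are
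$$G_u(t)=\mathbf E_t[IZ_u],\qquad D_u(t)=\mathbf E_t[V_u].$$

Suppose the institution is consulted at most once per life. By importance sampling, $G_u(t)$ is then exactly the change in $J(t)$ that this update alone would cause. With the status quo as its threshold, ELF certifies $G_u(s_u)\ge0$. With repeated consultations, $G_u(t)$ is the derivative of $J(t)$ in the direction $\pi-\beta$.

Only $G_u(s_u)$ is assumed to be estimable before release. Every $D_u(t)$ is estimable, because it involves no impacts.

### 3.2 Bounds on delayed impact

Fix $r\in(0,1]$, common to all institutions, and let $\kappa=(1+r)^2/(4r)$. The *charge* of an update is
$$C_u=\kappa\,D_u(e_u)+\frac r3\sum_{t=s_u}^{e_u-1}\big(D_u(t)+2D_u(t+1)\big).\tag{3}$$
The default choice is $r=\kappa=1$. Then $C_u=\sum_{t=s_u}^{e_u}\lambda_tD_u(t)$, with the single weight $1$ if $\tau_u=1$ and with weights $\frac13,1,\dots,1,\frac53$ otherwise. The weights sum to $\tau_u$.

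**Theorem 1 (Composition).** *If Assumptions 1–3 hold, then for every schedule of updates, every group, and every date $T$,*
$$J(T)-J(0)\ \ge\sum_{u:\,e_u<T}\big(G_u(s_u)-C_u\big).$$
**Proof.** See Appendix A. ∎

Hence the group is never worse off than at date zero if every update satisfies $G_u(s_u)\ge C_u$. When the divergence is a constant $D$, the default rule reads
$$\text{gain}\ \ge\ \text{age}\times\text{divergence}.$$
The rule does not exclude any improving direction. If a model $\rho$ has positive gain, then $\beta+\alpha(\rho-\beta)$ has gain linear in $\alpha$ and charge $O(\alpha^2)$.

An individual certificate may be false by the time it is used. The proof shows that others can erode the pending gains only by changing the law of a life. Their own margins, together with the charges, cover the loss. The number of institutions drops out because the scores $Z_u$ of different institutions are orthogonal, however their decisions interact.

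### 3.3 Complete algorithm

Each cohort contains $2n$ people, divided into a *selection half* and a *test half*. Institution $i$ knows a bound $h_i\ge1$ on how often one person consults it. It runs *trials* on disjoint intervals $[s,e]$, each fixed before cohort $s$ arrives. A trial has error budget $\delta_{i,s}=\delta/\big(m(s+1)(s+2)\big)$. The separation of candidate selection from testing follows Weber et al. (2022).

> **Algorithm 1: CLIF (Composable Long-term Impact Fairness), one trial**
>
> **Input:** current model $\beta$, dates $s\le e$, budget $\delta_{i,s}$.
>
> 1. Use the selection half of cohort $s$, and any earlier data, to choose a candidate $\pi$ with $|\pi/\beta-1|\le1/(2h_i)$, or return NSF. Any objective, such as accuracy, may be used.
> 2. For each group $j$, let $\hat G_j$ be the sum of $c_jIZ_u$ over the test half of cohort $s$.
> 3. For each group $j$, let $\hat C_j=\sum_{t=s}^e\lambda_t\hat D_{j,t}$, where $\hat D_{j,t}$ is the sum of $c_jV_u$ over the test half of cohort $t$.
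> 4. If $\hat G_j-2\hat C_j\ge16\ln(1/\delta_{i,s})$ for all $j$, release $\pi$ for cohort $e+1$. Otherwise return NSF.

Every nonzero term comes from the institution's own applicants. The rest of the system enters only through the additive term $16\ln m$ in the threshold.

## 4 Theoretical results

We now show that CLIF has both properties of Section 2.1. This requires a sampling assumption.

**Assumption 4 (Sampling).** The models serving cohort $t$ are determined by earlier cohorts and by independent internal randomness. Given these, the $2n$ lives in cohort $t$ are independent draws from $P_t$.

**Theorem 2 (Fairness guarantee).** *If Assumptions 1–4 hold and models change only through Algorithm 1, then (2) holds for every $n$ and every method of selecting candidates.*

**Proof.** See Appendix C. ∎

For progress, let institution $i$ have a class $\Theta_i$ of at most $N$ models. Suppose these models and the initial ones give every label probability at least $1/B$. Suppose also that all ages are at most $\tau$ and that $h_i=1$.

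Fix $\gamma\in(0,1]$. Call a trial *$\gamma$-improvable* if substituting some $\rho\in\Theta_i$ for $\beta$ in cohort $s$ would raise $p_jJ_j(s)$ by at least $\gamma$ for every $j$. In step 1, choose any $\rho\in\Theta_i$ whose importance-sampling estimates of these $k$ increases are all at least $7\gamma/8$, for example the most accurate one. Return NSF if there is none. Otherwise set
$$\pi=\beta+\alpha(\rho-\beta),\qquad\alpha=\frac{\gamma}{16\tau B}.$$

**Theorem 3 (Progress guarantee).** *In this setting, suppose Assumptions 1–4 hold. Fix a group $j$ and a date $T\ge1$, and let*
$$n\ge\frac{512\,\tau B}{\gamma^2}\ln\frac{8kNmT^2}{\delta}.$$
*With probability at least $1-2\delta$, every $\gamma$-improvable trial with $e<T$ releases its candidate, and the number $R$ of such trials satisfies*
$$J_j(T)\ge J_j(0)+\frac{R\gamma^2}{32\tau B}.$$
*In particular, $R\le32\tau B/\gamma^2$.*

**Proof.** See Appendix D. ∎

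The count $R$ runs over all institutions together, and its bound does not depend on $m$, $H$, or $T$.

## 5 Analytical evaluation

We examine three questions. **RQ1:** Could a sufficiently cautious method ignore the fresh inputs? **RQ2:** Is the charge larger than necessary? **RQ3:** What remains true when the world also changes for outside reasons?

A *record* $z=(\mu,\beta,q)$ is a law for one logged observation: $X\sim\mu$, $\hat Y\sim\beta(X,\cdot)$, and $I\sim\text{Bernoulli}(q(X,\hat Y))$, with $0<q<1$. For a model $\pi$, write
$$\xi=\pi/\beta-1,\qquad G(z,\pi)=\mathbf E_z[\xi q],\qquad D(z,\pi)=\mathbf E_z[d(X)].$$
The *log law* of an institution consulted at most once per life is the law of $(X,\hat Y,I)$ among its applicants in cohort $s$.

**RQ1: Methods that use only the log.** If all updates have age one, Theorem 1 shows that the criterion $G(z,\pi)\ge D(z,\pi)$ composes. This criterion depends only on the log law. At age two, every such criterion that permits a change fails.

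**Theorem 4.** *Fix a record $z$ and $\varepsilon\in(0,1)$. In each case below there are a date $T$ and a world satisfying Assumptions 1–3, with one group and all ages equal to two, such that*
$$J(0)\ge1-\varepsilon\quad\text{and}\quad J(T)\le\varepsilon.$$

*(a) Let $\pi$ be any model with $D(z,\pi)>0$. Every institution has log law exactly $z$ and makes the single update from $\beta$ to $\pi$.*

*(b) Let $a$ be any algorithm mapping $n$ logged observations to a model, with NSF read as $\beta$. Suppose its mean output $\bar\pi$ on samples from $z$ has $D(z,\bar\pi)>0$. Every institution runs $a$ once, on an independent sample of size $n$ from its log law. Here $J(T)\le\varepsilon$ holds with probability at least $1-\varepsilon$. The number of institutions is polynomial in $n$, $1/\varepsilon$, and the inverse total variation distance between $\mu\otimes\bar\pi$ and $\mu\otimes\beta$.*

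*(c) Let $A>0$ be any margin. There are four institutions, which may be consulted and updated repeatedly, and every update satisfies $G_u(s_u)\ge A\,D_u(s_u)>0$.*

**Proof.** See Appendix E. ∎

Part (a) shows that sampling error is not the cause. Part (b) covers ELF and every more cautious variant, provided it yields a positive expected gain on some record. Part (c) shows that a margin growing with the number of institutions does not help.

An institution that knows its share of the population can replace fresh inputs with the bound $D_u(t)\le h_i\max_xd(x)$. Its permitted steps then shrink with that share.

<u>RQ1</u>: *The log law suffices at age one and is insufficient at age two. Adding fresh inputs suffices at every age.*

**RQ2: The cost of staleness.** A margin proportional to age is needed even when an institution sees no change in its inputs.

**Theorem 5.** *Let $\kappa>0$, $\varepsilon\in(0,1/11)$, and $\tau\ge1$ an integer. Let $z$ and $\pi$ satisfy $|q-\frac12|\le\varepsilon$ and $|\xi|\le\varepsilon\min\{1,\kappa/\tau\}$. There is a world satisfying Assumptions 1–3, with one group and two institutions, in which the following hold.*

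- *The first institution is consulted once by everyone and has input law $\mu$ in every cohort. It logs $z$ in cohort $0$ and releases $\pi$ at age $\tau$.*
- *The second makes only updates of age one, each with gain at least $\kappa$ times its divergence.*
- *The total change in well-being satisfies*
$$J(\tau)-J(0)\le G(z,\pi)-(1-11\varepsilon)\frac{\tau}{4\kappa}D(z,\pi).$$

**Proof.** See Appendix F. ∎

Consider any rule that accepts an update with constant divergence $D$ whenever its gain is at least $f(\tau)D$, and let $f(1)=\kappa$. Theorem 5 implies that the rule composes only if $f(\tau)\ge\tau/(4\kappa)$ for every $\tau$ (see Appendix F). For $\kappa\ge1$, Theorem 1 gives a composing rule with
$$f(\tau)=\kappa+r(\tau-1),\qquad r=\frac{(1+r)^2}{4\kappa}.$$
The two slopes differ by the factor $(1+r)^2$.

<u>RQ2</u>: *The charge per cohort of delay is within a factor of four of the best possible. The factor tends to one as $\kappa\to\infty$.*

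**RQ3: Outside change.** Now let nature's factor $\nu_t$ vary with $t$, with a common support. Let $P_t'$ be the law obtained from $\nu_{t+1}$ and the models of cohort $t$, and let $J'(t)$ be the corresponding well-being. Then $J(t+1)-J'(t)$ is the effect of the releases made between cohorts $t$ and $t+1$.

**Theorem 6.** *Under Assumptions 1–3, relaxed in this way, and with all laws conditioned on the group,*
$$\sum_{t<T}\big(J(t+1)-J'(t)\big)\ \ge\sum_{u:\,e_u<T}\big(G_u(s_u)-C_u\big)-\kappa\sum_{t<T}\mathrm{KL}(P_t\,\|\,P'_t).$$
**Proof.** See Appendix A. ∎

For example, if $T\ge2$ and $|P'_t/P_t-1|\le1/T$ for all $t$, the last sum is at most $1/T$, although the total drift may be of constant size. The left side sums the immediate effects of releases. It is not a comparison with a world in which nobody ever updates.

<u>RQ3</u>: *Outside change costs at most $\kappa$ times its total KL divergence, however many certificates are pending.*

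## 6 Related work

Our notion of fairness is the long-term improvement of Liu et al. (2018), and our starting point is the algorithm of Weber et al. (2022). Other Seldonian methods handle change for a single decision maker by restricting its form, through smooth performance trends (Chandak et al., 2020) or demographic shift (Giguere et al., 2022).

Dwork and Ilvento (2019) and Gradwohl et al. (2025) show that static fairness criteria can fail when several classifiers act together. Chouldechova and Roth (2018) ask for fairness notions that compose as well as differential privacy does. Theorem 1 provides one for delayed impact.

Trading a first-order gain against a divergence goes back to Kakade and Langford (2002) and Schulman et al. (2015). The case of Theorem 1 in which every age is one follows directly from the bound $w\ge1+\ln w$, used for policy search by Dayan and Hinton (1997) and Le Roux (2016). We claim no novelty for that case. Cen et al. (2022) obtain improvement independent of the number of players for synchronous updates in identical-interest normal-form games.

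Other multi-agent guarantees shrink the trust region with the number of agents (Sun et al., 2023), coordinate a sequential order of updates (Kuba et al., 2022; Xie et al., 2026), or validate a joint update on current outcomes (Liu and Xiong, 2026). Here, no institution sees another's model or a current outcome.

Step sizes inversely proportional to delay, and potential functions that track pending updates, are classical in asynchronous optimization (Bertsekas and Tsitsiklis, 1989). Those analyses assume smoothness in a fixed norm. In our setting, the size of an update depends on an input distribution that other institutions control. Theorem 4(c) shows that the classical conclusion fails when this size is measured on stale data. Finally, inequality (4) below is familiar from proofs of Pinsker's inequality (Kemperman, 1969).

## Appendix A: Proofs of Theorems 1 and 6

Throughout this appendix, all laws are conditioned on the group. This changes only the law of $S_0$, so the form (1) is preserved. Let $\varphi(w)=w-1-\ln w$. For all $w>0$,
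$$\frac{3(w-1)^2}{2(1+2w)}\le\varphi(w),\tag{4}$$
$$\varphi(w)\le\frac{(w-1)^2}{2\min\{1,w\}}.\tag{5}$$
In (4), the right side minus the left vanishes at $w=1$ and has derivative $(w-1)^3/\big(w(1+2w)^2\big)$. Inequality (5) follows from $\varphi(w)=\int_1^w\frac{v-1}{v}\,dv$.

For an update $u$, let $w_h=\pi_u(X_h,\hat Y_h)/\beta_u(X_h,\hat Y_h)$ and $F_u=\sum_{h:\,\iota_h=i_u}\varphi(w_h)\ge0$.

**Lemma 1.** *Let $\mathcal U$ be a set of updates with $s_u\le t\le e_u$, and let $Z=\sum_{u\in\mathcal U}Z_u$. Then*
$$\mathbf E_t[Z]=0,\qquad\mathbf E_t[Z^2]\le2\sum_{u\in\mathcal U}D_u(t),\qquad\mathbf E_t[F_u]\le D_u(t)\quad(u\in\mathcal U).$$

**Proof.** The updates in $\mathcal U$ belong to distinct institutions, and their old models serve cohort $t$. Write $Z=\sum_h\xi_h$, where $\xi_h=w_h-1$ if step $h$ consults one of these institutions and $\xi_h=0$ otherwise.

Condition on the past before $\hat Y_h$. By Assumptions 1 and 3, $\xi_h$ has mean zero. If step $h$ consults $i_u$, its second moment is $\sum_y(\pi_u-\beta_u)^2/\beta_u\le2d(X_h)$. Thus the $\xi_h$ are martingale differences, which gives the first two claims. By (5), the conditional mean of $\varphi(w_h)$ is at most $d(X_h)$, which gives the third. ∎

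The next lemma bounds how much a change of law can erode pending gains.

**Lemma 2.** *Let $P,Q$ be probability laws with the same support, and let $W=Q/P$. Suppose $I\in[0,1]$ and $\mathbf E_P[Z]=\mathbf E_Q[Z]=0$. Then*
$$\mathbf E_Q[I(1+Z)]\ge\mathbf E_P[I(1+Z+\ln W)]-(\kappa-1)\mathrm{KL}(P\|Q)-\frac r6\big(\mathbf E_P[Z^2]+2\mathbf E_Q[Z^2]\big).$$

**Proof.** Let $b=(1-r)/2$. We have $\mathbf E_P[\varphi(W)]=\mathrm{KL}(P\|Q)$ and $\mathbf E_P[(W-1)Z]=0$. Therefore
$$\begin{aligned}&\mathbf E_Q[I(1+Z)]-\mathbf E_P[I(1+Z+\ln W)]+(\kappa-1)\mathrm{KL}(P\|Q)\\&\qquad=\mathbf E_P\big[(I+\kappa-1)\varphi(W)+(I-b)(W-1)Z\big].\end{aligned}$$
Since $r(\kappa-1)=b^2$,
$$r(I+\kappa-1)-(I-b)^2=I-I^2\ge0.$$
Put $v=(I-b)(W-1)$. By the last display and (4), the integrand is at least
$$\frac{3v^2}{2r(1+2W)}+vZ\ \ge\ -\frac r6(1+2W)Z^2,$$
where the second step minimizes over $v$. Taking expectations under $P$ proves the lemma. ∎

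**Proof of Theorem 1.** Discard the updates with $e_u\ge T$, which do not affect cohorts $0,\dots,T$. Define the potential
$$\Phi_t=J(t)+\sum_{u:\,s_u<t\le e_u}G_u(t).$$
Then $\Phi_0=J(0)$ and $\Phi_T=J(T)$.

Fix $t<T$. Let $\mathcal W=\{u:s_u\le t<e_u\}$ be the updates that keep waiting, and let $\mathcal R=\{u:e_u=t\}$ be those released. With $Z=\sum_{u\in\mathcal W}Z_u$, we have
$$\Phi_{t+1}=\mathbf E_{t+1}[I(1+Z)].$$
Lemma 1 applies to $\mathcal W$ at both dates $t$ and $t+1$. In particular, $Z$ has mean zero under both laws.

By (1) and Assumption 3, the two laws have the same support, and
$$\ln\frac{P_{t+1}}{P_t}=\sum_{u\in\mathcal R}(Z_u-F_u).\tag{6}$$
Lemma 1 then gives $\mathrm{KL}(P_t\|P_{t+1})=\sum_{u\in\mathcal R}\mathbf E_t[F_u]$. Since $IF_u\le F_u$,
$$\mathbf E_t\Big[I\ln\frac{P_{t+1}}{P_t}\Big]-(\kappa-1)\mathrm{KL}(P_t\|P_{t+1})\ \ge\sum_{u\in\mathcal R}\big(G_u(t)-\kappa D_u(t)\big).\tag{7}$$
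Apply Lemma 2 with $P=P_t$ and $Q=P_{t+1}$, and use (7) and Lemma 1:
$$\Phi_{t+1}\ge J(t)+\sum_{u\in\mathcal W\cup\mathcal R}G_u(t)-\kappa\sum_{u\in\mathcal R}D_u(t)-\frac r3\sum_{u\in\mathcal W}\big(D_u(t)+2D_u(t+1)\big).$$
The first two terms on the right equal $\Phi_t+\sum_{u:\,s_u=t}G_u(s_u)$. Sum over $t=0,\dots,T-1$. Each update contributes its logged gain once, and its negative terms add up to the charge (3). ∎

**Proof of Theorem 6.** Lemma 1 does not use the constancy of nature, so it still applies. The right side of (6) gains the term $\ln W'$, where $W'=\nu_{t+1}/\nu_t=P'_t/P_t$.

Let $K_t=\mathrm{KL}(P_t\|P_t')$. The new term adds $K_t$ to $\mathrm{KL}(P_t\|P_{t+1})$. Moreover,
$$\mathbf E_t[I\ln W']=\mathbf E_t[I(W'-1)]-\mathbf E_t[I\varphi(W')]\ge J'(t)-J(t)-K_t.$$
So the right side of (7) gains $J'(t)-J(t)-\kappa K_t$. Sum as before and subtract $\sum_{t<T}(J'(t)-J(t))$ from both sides. ∎

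## Appendix B: Extensions

### B.1 Logs pooled over many cohorts

Dividing time more finely need not inflate the charge. What matters is the elapsed time relative to the length of the log.

**Corollary 1.** *If Assumptions 1–3 hold and every update has age at least $L$, then*
$$J(T)-J(0)\ge\frac1L\sum_{u:\,e_u<T}\left(\sum_{t=s_u}^{s_u+L-1}G_u(t)-\frac53\sum_{t=s_u}^{e_u}D_u(t)\right).$$

**Proof.** Discard the updates with $e_u\ge T$, so that $J(t)=J(T)$ for $t\ge T$. Fix $\sigma\in\{0,\dots,L-1\}$ and keep only the cohorts $\sigma,\sigma+L,\sigma+2L,\dots$. No release precedes cohort $L$, so $J(\sigma)=J(0)$.

Each interval $[s_u,s_u+L-1]$ contains exactly one retained cohort. Intersecting each $[s_u,e_u]$ with the retained dates therefore gives a valid schedule, with that cohort as the log. Apply Theorem 1 with $r=1$, bound each weight by $5/3$, and average over $\sigma$. ∎

### B.2 Updates that reach people in mid-life

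Suppose each person lives $\Lambda$ periods and has a well-being in $[0,1]$ in each period. An equally large generation enters at every date, under the same laws of nature. The initial models have been in force at all dates up to zero, and a release applies at once to everyone alive. Let $J(t)$ be the mean well-being of the group's living members at date $t$.

This setting reduces to that of Section 2. Take "cohort $t$" to be a random person alive at date $t$, together with that person's life so far. Assign a prediction made by institution $i$ exactly $\ell$ periods earlier to a virtual institution $(i,\ell)$. A real update with dates $[s,e]$ becomes $\Lambda$ virtual updates with dates $[s+\ell,e+\ell]$, for $0\le\ell<\Lambda$.

The virtual gain $G_{u,\ell}$ measures the effect of predictions at date $s$ on well-being at date $s+\ell$. The virtual charge $C_{u,\ell}$ involves only inputs received at dates $s,\dots,e$. If $\tau_u\ge\Lambda$, all of these concern events that precede the release. Theorem 1 gives
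$$J(T)-J(0)\ge\sum_u\ \sum_{0\le\ell<\min\{\Lambda,\,T-e_u\}}(G_{u,\ell}-C_{u,\ell}).$$
If all partial sums over $\ell$ are nonnegative, the living population is never worse off than at date zero.

Short-term losses can also be allowed. Suppose there are finitely many updates, and each satisfies $\sum_\ell\zeta^\ell(G_{u,\ell}-C_{u,\ell})\ge0$ for a common $\zeta\in(0,1)$. Multiplying the display by $\zeta^T$ and summing over $T$ gives $\sum_T\zeta^T(J(T)-J(0))\ge0$.

## Appendix C: Proof of Theorem 2

Reveal the data cohort by cohort, with each selection half before its test half. Fix a group $j$ and a pair $(i,s)$. Condition on everything before the test half of cohort $s$. This determines whether institution $i$ has a candidate for a trial starting at $s$, and if so, the candidate and the date $e$. The quantities $G_u,D_u,C_u$ and Lemma 1 make sense whether or not the candidate is released.

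The restriction in step 1 gives $|Z_u|\le\frac12$ and $d\le1/(4h_i^2)$, so $V_u\le\frac14$. A person in the test half of cohort $t\in[s,e]$ contributes
$$Y=c_j\big(\mathbf 1\{t=s\}IZ_u-2\lambda_tV_u\big)\le\tfrac12$$
to $\hat G_j-2\hat C_j$. Take expectations given all earlier data. Using $\frac13\le\lambda_t\le\frac53$ and Lemma 1,
$$\mathbf E[Y^2]\le p_j\big(2\cdot\mathbf 1\{t=s\}\mathbf E_t[Z_u^2]+8\lambda_t^2\mathbf E_t[V_u^2]\big)\le\Big(12+\frac{10}3\Big)p_j\lambda_tD_u(t)\le16p_j\lambda_tD_u(t).$$
Since $e^v\le1+v+v^2$ for $v\le1$,
$$\mathbf E[e^{Y/16}]\le\exp\Big(\frac{p_j}{16}\big(\mathbf 1\{t=s\}G_u(s)-\lambda_tD_u(t)\big)\Big).$$
Each $D_u(t)$ may be random, but it is determined before the test half of cohort $t$ is drawn. Iterating conditional expectations therefore gives
$$\mathbf E\exp\Big(\tfrac1{16}\big[\hat G_j-2\hat C_j-np_j(G_u(s)-C_u)\big]\Big)\le1.$$
By Markov's inequality, the probability that the candidate is released while $G_u(s)<C_u$ is at most $\delta_{i,s}$.

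The budgets sum to $\delta$. So with probability at least $1-\delta$, every released update has $G_u(s_u)\ge C_u$ for group $j$. Theorem 1 holds for every schedule, and hence for the realized one. This proves (2). ∎

## Appendix D: Proof of Theorem 3

Every deployed model is a mixture of models with probabilities at least $1/B$, so it has the same property. For a trial, a group $j'$, and $\rho\in\Theta_i$, let $U=c_{j'}I(\rho/\beta-1)$, with $U=0$ for people who do not consult the institution. The mean of $U$ is the increase in $p_{j'}J_{j'}(s)$ from substituting $\rho$.

We have $|U|\le B$. Since $\sum_y\beta(\rho/\beta-1)^2\le B$, we also have $\mathbf E[U^2]\le B$. By Bernstein's inequality, an average of $n$ copies deviates from its mean by more than $\gamma/8$ with probability at most
$$2\exp\Big(-\frac{n\gamma^2/64}{2(B+2B\gamma/24)}\Big)\le2e^{-n\gamma^2/(140B)}.$$
Take a union bound over at most $mT$ trials, two halves, $k$ groups, and $N$ models. With probability at least $1-\delta$, all these estimates are within $\gamma/8$ of their means. Assume this event, together with the event of Appendix C for group $j$.

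Consider a $\gamma$-improvable trial. Some model passes the selection threshold. The selected model has true increases at least $3\gamma/4$ and test-half estimates at least $5\gamma/8$. The candidate satisfies $|\pi/\beta-1|\le\alpha B\le\frac1{16}$ and $V_u\le\alpha^2B$. For every group $j'$,
$$\hat G_{j'}-2\hat C_{j'}\ge\frac{5n\alpha\gamma}8-2n\tau\alpha^2B=\frac{n\gamma^2}{32\tau B}\ge16\ln\frac{2mT^2}{\delta}\ge16\ln\frac1{\delta_{i,s}}.$$
The candidate is therefore released. For group $j$,
$$p_j\big(G_u(s)-C_u\big)\ge\frac{3\alpha\gamma}4-\tau\alpha^2B\ge\frac{\alpha\gamma}{2}=\frac{\gamma^2}{32\tau B}.$$
Every other released update has $G_u(s_u)\ge C_u$. Since $p_j\le1$, Theorem 1 gives the stated inequality. The bound on $R$ follows from $J_j(T)-J_j(0)\le1$. ∎

## Appendix E: Proof of Theorem 4

The construction uses a small population of *travellers* who move from one institution to the next. They make an update look beneficial and then leave, and the *residents* bear its real effect. The updates that move the travellers are certified on logs from which the travellers are almost absent.

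**Parameters.** In part (a), put $\bar\pi=\pi$. Since $\mu\otimes\bar\pi\ne\mu\otimes\beta$, there is a set $E$ of input–label pairs such that $f(\rho)=(\mu\otimes\rho)(E)$ satisfies
$$f(\bar\pi)-f(\beta)=4\eta>0,$$
where $4\eta$ is the total variation distance between the two laws.

In part (a), let $M$ be the larger of $1/\eta$ and $1/\min_{x,y}\min\{q,1-q\}$. In part (b), let $M=n/\eta$. Put
$$K=\lceil C_0M^3/\varepsilon\rceil,\qquad\theta=e^{-2K\eta^2},$$
where $C_0\ge12$ is an absolute constant. Since $K\ge\eta^{-3}$, we have $\theta\le e^{-2K^{1/3}}\le K^{-4}$ when $C_0$ is large enough.

**Panels.** Every institution starts with model $\beta$, and every consultation uses a fresh input drawn from $\mu$. A *panel* is a set of $K$ institutions. A person who consults all of them *passes* if the fraction of pairs $(X,\hat Y)$ in $E$ is at least $f(\beta)+\eta$.

Call a panel *converted* if the average of $f$ over its models is at least $f(\beta)+2\eta$. By Hoeffding's inequality, a person passes a panel that still uses $\beta$ with probability at most $\theta$, and passes a converted panel with probability at least $1-\theta$.

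**The world.** For each $t=0,\dots,K^3-1$, there is a panel called *gate $t$* and a further single institution called *desk $t$*. The desks are divided into $K^2$ panels. Thus $m=K^4+K^3$. Nature draws a person's type with probability proportional to the following weights.

- *Residents.* There is one type of weight $1$ for each desk panel. A resident consults that panel, and has $I=0$ on passing and $I=1$ otherwise.
- *Travellers.* This type has weight $2M$. A traveller consults gates $0,1,\dots$ until failing one. After failing gate $t$, the traveller consults desk $t$ and has $I\sim\text{Bernoulli}(q(X,\hat Y))$ for that last consultation. A traveller who passes every gate has $I=0$.
- *Regulars.* Each institution in a gate has a type that consults only that institution and has $I\sim\text{Bernoulli}(q(X,\hat Y))$. Its weight is $2M^2$ in gate $0$ and $2M^2\theta$ in later gates.

The residents have total weight $K^2$. The other types have total weight at most $2M+2M^2K+2M^2\le6M^2K$, so they form at most an $\varepsilon/2$ fraction of the population. Hence $J(0)\ge1-\varepsilon/2-\theta\ge1-\varepsilon$. Once every desk panel is converted, $J\le\varepsilon/2+\theta\le\varepsilon$.

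**The schedule.** The institutions in gate $t$ use the interval $[t,t+1]$. Desk $t$ uses $[t+1,t+2]$. All ages are two, and all releases are in force at $T=K^3+2$.

At a gate, call the regulars the *bulk* and the travellers the *strays*. At a desk, call the travellers the bulk and the residents the strays. A log is *clean* if its stray weight is at most $1/M$ times its bulk weight. We use two facts.

1. *Every gate log is clean.* At gate $0$, the stray weight is $2M$. For $t\ge1$, gate $t-1$ still uses $\beta$ in cohort $t$, so the stray weight at gate $t$ is at most $2M\theta$.
2. *If every gate is converted by its releases, then every desk log is clean.* In cohort $t+1$, gates $0,\dots,t-1$ have released their updates and gate $t$ has not. A traveller therefore reaches desk $t$ with probability at least $1-K^3\theta\ge\frac12$. The bulk weight is at least $M$, and the stray weight is $1$.

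**Part (a).** Every institution releases $\pi$, so every panel becomes converted and every log is clean. It remains to make the log laws exactly $z$.

In each log, both the bulk and the strays have $(X,\hat Y)\sim\mu\otimes\beta$. Let $\sigma\le1/M$ be the ratio of stray weight to bulk weight. Let $q'(x,y)$ be the strays' conditional mean impact in that log. Replace the bulk's Bernoulli parameter, in all cohorts, by
$$\tilde q=q+\sigma(q-q').$$
The choice of $M$ ensures $\tilde q\in[0,1]$. The log now has conditional mean impact $(\tilde q+\sigma q')/(1+\sigma)=q$.

Make this replacement first at the desks, whose strays are residents. Then make it at the gates, whose strays are travellers with impacts now fixed. The replacements affect neither anyone's route nor the residents' impacts. This proves (a).

**Part (b).** Keep the parameter $q$, and reveal the algorithm's outputs in order of log date. Each log law is determined by earlier outputs. A clean log law is within total variation $1/M$ of $z$, so the law of its sample is within $n/M=\eta$ of $z^n$.

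For institution $i$, let $f_i$ be the value of $f$ at its output if its log is clean, and let $f_i=1$ otherwise. Then $f_i\in[0,1]$ has conditional mean at least $f(\beta)+3\eta$. By the Azuma–Hoeffding inequality, the average of $f_i$ over a given panel is below $f(\beta)+2\eta$ with probability at most $e^{-2K\eta^2}=\theta$.

There are at most $2K^3$ panels. So with probability at least $1-2/K\ge1-\varepsilon$, this happens for none of them. On that event the gates are converted, by fact 1. The desk logs are then clean, by fact 2, so the desk panels are converted as well. This proves (b).

**Part (c).** Take one input, two labels, uniform $\beta$, and $q=(\frac14,\frac34)$. Let $\pi=(\frac12-v,\frac12+v)$ with $0<v\le\min\{\frac14,\frac1{6A}\}$. Then $G(z,\pi)=v/2$ and $D(z,\pi)\le3v^2$, so $G(z,\pi)\ge A\,D(z,\pi)$.

Build the world of part (a). Merge its institutions into four: the even gates, the odd gates, the even desks, and the odd desks. Tag each input with the institution to which it originally belonged, and treat the simultaneous updates in one gate as a single update. The intervals of each merged institution are disjoint. The gain and divergence of a merged update are sums over its constituents, so their ratio is still $G(z,\pi)/D(z,\pi)$. The laws $P_t$ are unchanged. ∎

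## Appendix F: Proof of Theorem 5

Expectations here are over $(X,\hat Y)\sim\mu\otimes\beta$, so $\mathbf E[\xi]=0$. Let $\chi=\mathbf E[\xi^2]$ and define
$$b=\frac{\chi}{8\kappa(1-5\varepsilon)}\le\frac{\chi}{4\kappa},\qquad\Delta=b-\frac{\xi}{4\kappa},\qquad q_t=q+t\Delta\quad(0\le t\le\tau).$$
The hypothesis on $\xi$ gives $\chi\le\varepsilon^2$ and $\tau\chi/\kappa\le\varepsilon^2$. Hence $\tau|\Delta|\le\varepsilon^2/4+\varepsilon/4\le\varepsilon$, and so $|q_t-\frac12|\le2\varepsilon$.

Each person consults the first institution with $X\sim\mu$, and then the second with input $(X,\hat Y)$. In cohort $t$, the second institution predicts $1$ with probability $q_t(X,\hat Y)$ and $0$ otherwise. The impact $I$ equals this prediction. The first institution uses $\beta$ in cohorts $0,\dots,\tau-1$ and $\pi$ in cohort $\tau$. Its log law is $z$.

For $t<\tau$, the second institution's update from $q_t$ to $q_{t+1}$ has age one and gain $\mathbf E[\Delta]=b$. All its probabilities are at least $\frac12-2\varepsilon$, so its divergence $D'$ satisfies
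$$\kappa D'\le\frac{2\kappa\,\mathbf E[\Delta^2]}{1-4\varepsilon}=\frac{\chi/(8\kappa)+2\kappa b^2}{1-4\varepsilon}=b\,\frac{1-5\varepsilon+2\kappa b}{1-4\varepsilon}\le b.$$
The last step uses $2\kappa b\le\chi/2\le\varepsilon$. Thus every one of these updates has the required margin.

Finally,
$$\begin{aligned}J(\tau)-J(0)&=\mathbf E[(1+\xi)(q+\tau\Delta)]-\mathbf E[q]\\&=G(z,\pi)+\tau b-\frac{\tau\chi}{4\kappa}\\&\le G(z,\pi)-(1-10\varepsilon)\frac{\tau\chi}{8\kappa},\end{aligned}$$
because $1/(1-5\varepsilon)\le1+10\varepsilon$. Since $|\xi|\le\varepsilon$, we have $\chi\ge2(1-\varepsilon)D(z,\pi)$. The theorem follows. ∎

To obtain the consequence stated under RQ2, suppose $f(\tau)<\tau/(4\kappa)$. Choose $\varepsilon$ so that $f(\tau)<(1-11\varepsilon)\tau/(4\kappa)$. Take one input, uniform $\beta$ on two labels, $\pi=(\frac12-v,\frac12+v)$, and $q=(\frac12-g,\frac12+g)$.

Then $G(z,\pi)=2gv$, while $D(z,\pi)\le3v^2$ for $v\le\frac14$ and does not depend on $g$. Choose $g=f(\tau)D(z,\pi)/(2v)$, so that the rule accepts the update. As $v\to0$, also $g\to0$, so the hypotheses of Theorem 5 hold for small $v$. The rule then accepts every update in the constructed world, yet $J(\tau)<J(0)$.
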